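# Ordering Items Without the Factorial: The Query Complexity of Near-Optimal Submodular Sequence Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider selecting a sequence of $k$ out of $n$ items, where the utility is a monotone submodular function of the edges of a directed graph that point forward in the sequence. There are $k!$ times as many sequences as sets, and we ask whether an algorithm must pay this factor. Given value queries on arbitrary edge sets, we find a $(1-\varepsilon)$-approximation on every directed graph in randomized time $\binom nk(1/\varepsilon)^{O(k)}\,\mathrm{poly}(n)$. This is optimal up to the constant in the exponent: for $\varepsilon$ between $1/k$ and a small absolute constant, the query complexity is $(n/(\varepsilon k))^{\Theta(k)}$. In contrast, $k^{\Omega(k)}$ queries are necessary for a fixed $\varepsilon>0$ if only sequences can be evaluated, or if preferences involve triples of items. All lower bounds are unconditional.

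## Introduction

The value of a lecture depends on what the student has already learned, and the value of a film depends on what the viewer has already seen. Tschiatschek, Singla, and Krause (2017) model such effects by a directed graph on the items. A sequence activates the edges that point forward in it, and a submodular function scores the active edges.

They identify the size of the search space as a basic obstacle: each set of $k$ items has $k!$ orders. On acyclic graphs a topological order removes the obstacle, and their algorithm OMEGA relies on this. For graphs with cycles they suggest a random or heuristic order. Later work handles cycles with a ratio that decays with the degree (Mitrovic et al. 2018; 2019). To our knowledge, no general method was known for ordering a given set near-optimally in $k^{o(k)}$ time. Dynamic programming over subsets does not apply, since the value of a late edge can depend on the entire order of the early items.

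We determine how much the order adds to the cost of near-optimal selection.

**Overview of our approach.** We move a small random fraction of the items to the front of the sequence, and another to the back. This costs little utility. It also activates enough edges that the expected marginal values of all pairs sum to a bounded multiple of the optimum. After this perturbation, the loss from replacing one order by another is bounded by a weighted count of their inversions. It then suffices to guess the relative order of $O_\varepsilon(k)$ sampled pairs.

Our main contributions are:

- We give a $(1-\varepsilon)$-approximation for arbitrary directed graphs that replaces $k!$ by $(1/\varepsilon)^{O(k)}$, using queries on edge sets. For small $\varepsilon\ge 1/k$ we prove a lower bound that matches up to the constant in the exponent.
- With the same queries, we obtain the ratio $1-1/e-\varepsilon$ in time $(D/\varepsilon)^{O(k)}\,\mathrm{poly}(n)$ when every item has at most $D$ neighbors. The ratio depends neither on $D$ nor on the presence of cycles.
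- We prove $k^{\Omega(k)}$ lower bounds, at fixed accuracy, for algorithms that only evaluate sequences and for preferences on triples.

Our algorithms are exponential in $k$. We do not improve the polynomial-time ratios for unrestricted $k$.

## Problem Statement

**Sequences and utilities.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ items, possibly with self-cycles. For a sequence $\sigma$ of distinct items, let
$$\mathrm{edges}(\sigma)=\{(\sigma_i,\sigma_j)\in\mathcal E: i\le j\},\qquad f(\sigma)=h(\mathrm{edges}(\sigma)).$$
Throughout, $h$ is non-negative, monotone and submodular. We write $h(e\mid F)=h(F\cup\{e\})-h(F)$, and $\mathcal E[S]$ for the edges within $S\subseteq\mathcal V$. When convenient, missing pairs are treated as edges that $h$ ignores.

**Two kinds of queries.** An *edge query* returns $h(F)$ for any $F\subseteq\mathcal E$. A *utility query* returns $f(\sigma)$ for a sequence of any length. OMEGA uses utility queries, while the algorithms of Mitrovic et al. use edge queries. The graph is known. Queries and arithmetic on their answers have unit cost.

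**Optimization problem.** Given $k\le n$, the task is
$$\mathrm{OPT}=\max_{|\sigma|\le k}f(\sigma).\tag{P}$$
A randomized algorithm *achieves ratio $\alpha$* if, for every $h$, it returns a feasible sequence of utility at least $\alpha\,\mathrm{OPT}$ with probability at least $1/2$.

**Remarks.** Appending items never lowers $f$, so some optimal sequence has length exactly $k$. An order of $S$ and its reverse together activate all of $\mathcal E[S]$. Hence
$$h(\mathcal E[S])\le 2\,\mathrm{OPT}\qquad\text{whenever }|S|\le k.\tag{1}$$

## Algorithms

We first show that utility queries cannot avoid a factorial search, and then give our algorithm. All proofs are in the Appendix.

### Searching with Utility Queries

The first result concerns $n=k$, where only the order has to be chosen.

**Theorem 1.** *Let $n=k\ge2$ be a power of two, and let $\mathcal G$ be the complete directed graph with self-cycles. Any algorithm that achieves ratio $0.98$ using only utility queries makes at least $\frac12k^{k/64}-1$ of them in the worst case.*

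### Reordering by Sampled Comparisons

Fix a set $S$ of $s$ items and $\eta\in(0,1/2)$. A *labeling* $U$ gives each item one of the labels front $<$ middle $<$ back. In a *random labeling*, the items independently receive these labels with probabilities $\eta$, $1-2\eta$ and $\eta$.

For an order $\tau$ of $S$, let $\tau^U$ sort the items by label, breaking ties by $\tau$. Whatever $\tau$ is, $\tau^U$ activates
$$R_U=\{(u,v):U(u)<U(v)\}.$$
For distinct $u,v\in S$, define
$$w(u,v)=\mathbb E\big[\,h((u,v)\mid R_U)\ \big|\ U(u)=U(v)=\text{middle}\,\big].\tag{2}$$

**Algorithm 1** SHORTLIST

**Require:** a set $S$ of $s$ items, an accuracy $\varepsilon\in(0,1]$

1. Set $\eta=\varepsilon/8$, $\delta=\varepsilon^3/128$ and $t=\lceil 20\delta^{-1}\log_2(2/\delta)\rceil$.
2. Compute the weights (2) by enumerating all labelings.
3. Draw $st$ pairs independently, with probabilities proportional to $w$. Draw none if $w=0$. Let $\Gamma$ be the undirected graph that they form on $S$.
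4. For each acyclic orientation of $\Gamma$, choose one topological order $\tau$.
5. **Return** all orders $\tau^U$, over these $\tau$ and all labelings $U$.

The list contains a substitute for any fixed order, even in the context of other edges.

**Theorem 2.** *There is an absolute constant $C$ such that the list size, running time and number of edge queries of* SHORTLIST *are at most $(C/\varepsilon)^{4s}$. For each fixed order $\sigma$ of $S$, the following holds with probability at least $3/4$. For every $B\subseteq\mathcal E$, the list contains an order $\pi$ with*
$$h(B\cup\mathrm{edges}(\pi))\ \ge\ h(B\cup\mathrm{edges}(\sigma))-\varepsilon\,h(\mathcal E[S]).$$

This gives two algorithms for (P).

**Theorem 3.** *For every directed graph and every $\varepsilon\in(0,1/2]$, ratio $1-\varepsilon$ can be achieved with $\binom nk(1/\varepsilon)^{O(k)}$ edge queries. The running time is the same up to a factor polynomial in $n$.*

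**Theorem 4.** *Suppose that every item is adjacent, in either direction, to at most $D\ge1$ others. For every $\varepsilon\in(0,1/2]$, ratio $1-1/e-\varepsilon$ can be achieved with edge queries in time $(D/\varepsilon)^{O(k)}\,\mathrm{poly}(n)$.*

**Remarks.** Theorem 4 needs both indegree and outdegree to be bounded. The guarantees of OMEGA and its successors need only one of these bounds, but their ratios are inversely proportional to it.

**Runtime Complexity.** For fixed $\varepsilon$, Theorem 3 orders a given set in time $2^{O(k)}$. For fixed $D$ and $\varepsilon$, Theorem 4 runs in polynomial time when $k=O(\log n)$.

## Lower Bounds for Edge Queries

### Preferences on Pairs

**Theorem 5.** *Let $k\le n$ and $1/k\le\varepsilon\le1/64$. On the complete directed graph, any algorithm that achieves ratio $1-\varepsilon$ makes at least*
$$\frac12\Big(\frac{n}{7000\,\varepsilon k}\Big)^{k/2}-1$$
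*edge queries in the worst case.*

Since $\binom nk\le(en/k)^k$, Theorems 3 and 5 have the following consequence.

**Corollary.** *There is an absolute $\varepsilon_0>0$ such that, for $k\le n$ and $1/k\le\varepsilon\le\varepsilon_0$, the edge query complexity of achieving ratio $1-\varepsilon$ for* (P) *is $(n/(\varepsilon k))^{\Theta(k)}$.*

At $\varepsilon=1/k$ this is $n^{\Theta(k)}$, the order of exhaustive search over sequences.

### Preferences on Triples

Mitrovic et al. (2018) extend the model to hypergraphs. A hyperedge is a sequence of items, and it is active if its items appear in $\sigma$ in that order. Theorem 3 does not extend to this model.

**Theorem 6.** *There is a constant $c>0$ with the following property. For infinitely many $k$, there is a hypergraph on $n=k$ items, with all hyperedges of length three, on which achieving ratio $1-10^{-6}$ requires at least $k^{ck}$ edge queries.*

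## Related Work

**Submodular sequence selection.** Tschiatschek, Singla, and Krause (2017) obtain ratio $1-e^{-1/(2\Delta)}$ on acyclic graphs, where $\Delta$ is the smaller of the maximum indegree and the maximum outdegree. Mitrovic et al. (2018; 2019) treat cycles and hypergraphs, reaching $1/(2\Delta_{\mathrm{in}}+1)$ on graphs of indegree $\Delta_{\mathrm{in}}$. The 2019 paper also shows that (P) contains densest $k$-subgraph.

**Ordering problems.** For modular $h$ and $n=k$, (P) is maximum acyclic subgraph. Beating $1/2$ by a constant is Unique-Games-hard (Guruswami et al. 2011), and dynamic programming in the style of Held and Karp (1962) solves it in time $2^k\mathrm{poly}(k)$. The same program handles objectives that are sums over prefixes (Asadpour et al. 2020) or over the heads of edges. Bentert et al. (2025) study exponential-time approximation for several vertex-ordering problems. Our objective has no decomposition of these kinds.

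**Techniques.** Marginal values on a random set are central to the junta approximation of Feldman and Vondrák (2016). Here the random set must be realizable by an order. Sampling pairs to approximate a ranking is a standard use of $\varepsilon$-nets (Haussler and Welzl 1987; Radinsky and Ailon 2011), and the count of acyclic orientations is classical (see Manber and Tompa 1984). Theorem 4 uses random separation (Cai, Chan, and Chan 2006). The lower bounds hide a perturbation of a known function, following Nemhauser and Wolsey (1978) and Vondrák (2013). Spreading weight evenly over all scales of an order goes back to Charikar, Makarychev, and Makarychev (2007).

## Conclusion

With pairwise preferences and edge queries, near-optimal ordering costs a factor $(1/\varepsilon)^{\Theta(k)}$ for small $\varepsilon\ge1/k$. With utility queries only, or with preferences on triples, it costs $k^{\Theta(k)}$ already at a fixed accuracy. The best constant in the exponent remains open, as does the best ratio for ordering with polynomially many queries.

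## Appendix: Proofs

### Tools for the Lower Bounds

Each lower bound draws $h$ at random and fixes a *default answer* to every query, independent of the draw. A query is *revealing* if its true answer differs from the default. An output sequence is regarded as a query for its utility.

**Lemma 1.** *If each fixed query is revealing with probability at most $p$, then an algorithm making $Q$ queries has a revealing output with probability at most $(Q+1)p$.*

*Proof.* Fix the algorithm's coins and run it on the default answers. This determines at most $Q$ queries and one output. If none of them is revealing, the true run is identical. Apply a union bound and average over the coins. ∎

We also use the following criterion. Suppose a continuously differentiable function on $[0,1]^{\mathcal E}$ has partial derivatives that are non-negative and non-increasing in every coordinate. Then its restriction to sets is monotone and submodular, because marginal values are integrals of these derivatives.

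Finally, consider a complete binary tree with $N=2^L$ leaves. If the lowest common ancestor of distinct leaves $i,j$ has $m$ leaves below it, define their *tree weight* as
$$\omega(i,j)=\frac{4}{mNL}.$$
The weights at each leaf sum to $2/N$. The total over unordered pairs is $1$.

### Proof of Theorem 1

Draw a uniformly random order $\pi$, and place the items in that order on the leaves of the tree, with $N=k$. For an edge set $F$, define:

- $a$, the tree weight of the non-loop edges of $F$ that agree with $\pi$;
- $b$, the tree weight of those that disagree with $\pi$;
- $c$, the tree weight of the unordered pairs in which at least one item has its self-cycle in $F$.

All three lie in $[0,1]$. With $z=a+b+c$ and $x_+=\max\{x,0\}$, put
$$h(F)=8z-z^2+\big(a-b-\tfrac12\big)_+^2.$$
The partial derivatives in $a$ and $b$ are $8-2z\pm2(a-b-\frac12)_+$, and the one in $c$ is $8-2z$. Each is positive and non-increasing in all three variables. Adding an edge raises just one of $a,b,c$, by an amount that is non-increasing in $F$. Thus $h$ is monotone and submodular.

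Let $F=\mathrm{edges}(\sigma)$. A pair contributes its weight to $z$ once for each of its items that appears in $\sigma$. So $z=2|\sigma|/k$, independently of $\pi$. Take $8z-z^2\le12$ as the default answer. Since $f(\pi)=12.25$ and $12/12.25<0.98$, a successful output is revealing.

It remains to bound $\Pr[a-b>1/2]$ for a fixed $\sigma$. Let $\xi(u,v)$ be $1$ if $u$ precedes $v$ in $\sigma$, $-1$ if $v$ precedes $u$, and $0$ otherwise. Consider an internal node with item set $A$ of size $m$, split into left and right halves $A_0,A_1$. By antisymmetry of $\xi$, its contribution to $kL(a-b)$ is
$$Z=\frac4m\sum_{u\in A_0,\,v\in A_1}\xi(u,v)=\sum_{u\in A_0}d(u),\qquad d(u)=\frac4m\sum_{v\in A}\xi(u,v).$$
The numbers $d(u)$ lie in $[-4,4]$ and sum to zero over $A$.

Expose the splits from the root downward. Given the earlier splits, $A_0$ is a uniformly random half of $A$. Hoeffding's (1963) bound for sampling without replacement gives $\mathbb E e^{\lambda Z}\le e^{4\lambda^2m}$ conditionally on them. The node sizes sum to $kL$, so with $\lambda=1/16$,
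$$\P r[a-b>1/2]\le e^{4\lambda^2kL-\lambda kL/2}=e^{-kL/64}\le k^{-k/64}.$$
Lemma 1 completes the proof. ∎

### Proof of Theorem 2

Write $H=h(\mathcal E[S])$.

**Lemma 2.** $\sum_{u\ne v}w(u,v)\le H/\eta^2$.

*Proof.* Let $P_U$ be the set of pairs leading from a front item to a back item. Fix $e=(u,v)$ and the labels of all other items. Let $U_0$ put $u$ and $v$ in the middle, and let $U_1$ put $u$ in front and $v$ at the back.

Every pair in $P_{U_1}\setminus\{e\}$ has strictly increasing labels under $U_0$. Hence $P_{U_1}\setminus\{e\}\subseteq R_{U_0}$, and submodularity gives $h(e\mid R_{U_0})\le h(e\mid P_{U_1}\setminus\{e\})$. Averaging over the other labels,
$$\eta^2w(e)\le\mathbb E\big[\mathbf 1[e\in P_U]\;h(e\mid P_U\setminus\{e\})\big].$$
For every set $P$, submodularity gives $\sum_{e\in P}h(e\mid P\setminus\{e\})\le h(P)$. Summing over $e$ proves the lemma. ∎

**Lemma 3.** *For all orders $\sigma,\tau$ of $S$ and all $B\subseteq\mathcal E$,*
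$$\mathbb E\,h(B\cup\mathrm{edges}(\tau^U))\ge h(B\cup\mathrm{edges}(\sigma))-4\eta H-w\big(\mathrm{edges}(\sigma)\setminus\mathrm{edges}(\tau)\big).$$

*Proof.* Let $F=\mathrm{edges}(\sigma)=\{e_1,\dots,e_r\}$. Let $F_U$ consist of the edges of $F$ whose endpoints are in the middle. Submodularity gives
$$h(B\cup F_U)-h(B)\ge\sum_{e_i\in F_U}h(e_i\mid B\cup\{e_1,\dots,e_{i-1}\}).$$
Each $e_i$ lies in $F_U$ with probability at least $1-4\eta$, and $h(B\cup F)-h(B)\le H$. Therefore
$$\mathbb E\,h(B\cup F_U)\ge h(B\cup F)-4\eta H.$$

The order $\tau^U$ activates both $R_U$ and $F_U\cap\mathrm{edges}(\tau)$. Adding the remaining edges of $F_U$ one at a time shows that
$$h(B\cup F_U)\le h(B\cup\mathrm{edges}(\tau^U))+\sum_{e\in F_U\setminus\mathrm{edges}(\tau)}h(e\mid R_U).$$
No self-cycle occurs in the last sum. By (2), its expectation is at most $w(F\setminus\mathrm{edges}(\tau))$. ∎

**Lemma 4.** *A graph with $s$ vertices and at most $m$ edges has at most $(1+2m/s)^s$ acyclic orientations.*

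*Proof.* Suppose two distinct orientations have the same outdegrees. In either one, the edges on which they differ have equal indegree and outdegree at each vertex, and so contain a directed cycle. An acyclic orientation is thus determined by its outdegrees. There are at most $\prod_v(1+\deg v)$ possibilities, and the AM–GM inequality gives the bound. ∎

**Lemma 5.** *Fix $\sigma$, and let $W=\sum_e w(e)$. With probability at least $3/4$, every order $\tau$ that agrees with $\sigma$ on the sampled pairs satisfies $w(\mathrm{edges}(\sigma)\setminus\mathrm{edges}(\tau))\le\delta W$.*

*Proof.* Assume $W>0$ and put $m=st$. We use the double sampling argument for $\varepsilon$-nets. Suppose the conclusion fails for some $\tau$, and draw $m$ further pairs. Each is ordered differently by $\sigma$ and $\tau$ with probability greater than $\delta$. Since $\delta m\ge8$, Chebyshev's inequality gives at least $\delta m/2$ disagreements with probability at least $1/2$.

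Now condition on all $2m$ draws, and independently swap the $i$th draws of the two samples with probability $1/2$. This preserves their distribution. By Lemma 4, orders induce at most $(1+4t)^s$ disagreement patterns on these draws. A pattern with at least $\delta m/2$ disagreements has them all in the second sample with probability at most $2^{-\delta m/2}$. The failure probability is therefore at most
$$2\big((1+4t)\,2^{-\delta t/2}\big)^s\le2\big(165\,\delta^{-2}(\delta/2)^{10}\big)^s\le1/4.\qquad∎$$

To prove the theorem, assume the event of Lemma 5. Let $\tau$ be the order that SHORTLIST chooses for the orientation induced by $\sigma$. For any $B$, Lemmas 2 and 3 give a labeling $U$ for which the loss is at most
$$4\eta H+\delta H/\eta^2=\varepsilon H.$$

By Lemma 4, the list has at most $3^s(1+2t)^s$ entries, where $t=O(\varepsilon^{-4})$. The weights require $O(s^23^s)$ queries. Every acyclic partial orientation extends to a full one, so backtracking enumerates the orientations with polynomial delay. A sufficiently large $C$ absorbs all polynomial factors. ∎

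### Proof of Theorem 3

Run SHORTLIST with accuracy $\varepsilon/2$ on every $k$-element set, and return the best listed sequence. Apply Theorem 2 to an optimal sequence of length $k$, with $B=\emptyset$. By (1), the loss is at most $\varepsilon\,\mathrm{OPT}$ with probability at least $3/4$. ∎

### Proof of Theorem 4

Let $\sigma^*$ be an optimal sequence on a $k$-element set $S$. Let $S_1,\dots,S_r$ be the weakly connected components of $\mathcal G[S]$, and let $\sigma^*_{(i)}$ be the restriction of $\sigma^*$ to $S_i$. Then $\mathrm{edges}(\sigma^*)=\bigcup_i\mathrm{edges}(\sigma^*_{(i)})$.

Keep each item independently with probability $1/(D+1)$. With probability at least
$$(D+1)^{-k}\big(1-\tfrac1{D+1}\big)^{Dk}\ge(e(D+1))^{-k},$$
we keep all of $S$ and none of its outside neighbors. In that event, every $S_i$ is a component of the kept graph.

For every kept component of size $j\le k$, merge $O(\log 2k)$ independent runs of SHORTLIST with accuracy $\varepsilon j/(4k)$. Since $(k/j)^j\le e^k$, each list has size $(1/\varepsilon)^{O(k)}$. With probability at least $1/2$, the conclusion of Theorem 2 holds for all the $\sigma^*_{(i)}$. Replace these by listed orders one at a time, taking $B$ to be the edges of the other current orders. By (1), the total loss is at most
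$$\sum_i\frac{\varepsilon|S_i|}{4k}\cdot2\,\mathrm{OPT}=\frac\varepsilon2\,\mathrm{OPT}.$$

Now use all listed orders as a ground set, with the monotone submodular objective $\mathcal A\mapsto h(\bigcup_{\pi\in\mathcal A}\mathrm{edges}(\pi))$. Enumerate the at most $2^k$ partitions of the integer $k$. For a partition with $c_j$ parts of size $j$, allow at most one order per component and at most $c_j$ orders of length $j$. These constraints form a laminar matroid. Concatenating an independent set gives a feasible sequence whose utility is at least its objective value.

For the partition $(|S_1|,\dots,|S_r|)$, the replacement orders are independent. Călinescu et al. (2011) maximize a monotone submodular function over a matroid in randomized polynomial time, with expected ratio $1-1/e$. Repeating their algorithm $O(1/\varepsilon)$ times gives ratio $1-1/e-\varepsilon/2$ with constant probability. Finally, repeat the whole procedure $O((e(D+1))^k)$ times and return the best sequence. ∎

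### Proof of Theorem 5

Use the complete directed graph without self-cycles. Put $M=\binom k2$ and $\delta=8\varepsilon\le1/8$. Draw a uniformly random sequence $\sigma^*$ of length $k$, and let $F^*=\mathrm{edges}(\sigma^*)$. Define
$$z=|F|/M,\qquad d=|F\triangle F^*|/M,\qquad h(F)=\varphi(z)+\psi(d),$$
where $\psi(d)=(\delta-d)_+^2/\delta$. The function $\varphi$ has $\varphi(0)=0$. Its derivative equals $6$ up to $1-\delta$, falls linearly to $2$ at $1+\delta$, and is constant afterwards.

Both $z$ and $d$ extend affinely to $[0,1]^{\mathcal E}$, and $d\ge|z-1|$ there. The first partial derivatives of $h$ are $(\varphi'\pm\psi')/M$, which are non-negative because $|\psi'|\le2$. They are continuous and piecewise linear, with slopes $(\varphi''\pm\psi'')/M^2$ along the coordinates. Wherever $\psi''=2/\delta$ we have $|z-1|<\delta$, and hence $\varphi''=-2/\delta$. So these slopes are non-positive, and $h$ is monotone and submodular.

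Take $\varphi(z)$ as the default answer. On feasible sequences it is at most $\varphi(1)\le6$, whereas $f(\sigma^*)=\varphi(1)+\delta$. Since $\delta/(6+\delta)>\varepsilon$, a successful output is revealing.

Fix a query $F$. It can be revealing only if $|F|<(1+\delta)M$, which we assume. Let $T$ be the set of items incident to at least $(k-1)/2$ edges of $F$. Then $|T|\le3k$.

Suppose $|F\triangle F^*|<\delta M$. Each item of $\sigma^*$ outside $T$ meets more than $(k-1)/2$ edges of $F^*\setminus F$, so there are at most $2\delta k\le k/4$ such items. The indegree vectors of $F$ and $F^*$ are at $\ell_1$ distance at most $\delta M$, so they differ by more than $2\delta k$ on at most $k/4$ items. An item's position in $\sigma^*$ is its indegree in $F^*$ plus one. Consequently, at least $j=\lceil k/2\rceil$ items of $T$ appear in $\sigma^*$ within distance $2\delta k$ of positions determined by $F$.

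There are at most $8^k$ choices for these items, and at most $4\delta k+1\le5\delta k$ positions for each. Any particular placement has probability at most $(n-j)!/n!\le(e/n)^j$. We may assume $7000\varepsilon k\le n$, since otherwise the theorem is trivial. Then $F$ is revealing with probability at most
$$8^k(5e\delta k/n)^j\le(7000\,\varepsilon k/n)^{k/2}.$$
Lemma 1 completes the proof. ∎

### Proof of Theorem 6

We create many slots and hide an assignment of items to slots. A known modular term prevents the slots from overlapping enough to try many assignments at once.

**The hypergraph.** Let $K$ be a large power of two. Put $q=K^9$, $N=Kq=2^L$ and $M=q^2$, and note that $L$ is even. The $N$ *slots* are the pairs $(r,y)$, where $r$ ranges over a fixed $K$-element subset of the field $\mathbb F_q$ and $y\in\mathbb F_q$. Number them as the leaves of the binary tree. Slot $i$ has two marker items $a_i,b_i$.

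There is also a *free item* for each of the $M$ affine functions $x:\mathbb F_q\to\mathbb F_q$. Its $K$ *candidate slots* are the pairs $(r,x(r))$. Each slot is a candidate for $q$ items, and two distinct slots are both candidates for at most one item. Set $n=k=M+2N$. The hyperedges are:

- a *marker edge* $(a_i,b_i,a_j)$ of weight $\omega(i,j)$, for all $i<j$;
- a *choice edge* $(a_i,x,b_i)$, whenever $i$ is a candidate for $x$.

**The function.** Each free item independently selects one of its choice edges uniformly at random. Call these edges *hidden*. Let $\rho$ be the weight of the marker edges in $F$. Let $t_i$ be $N/M$ times the number of choice edges of slot $i$ in $F$. Define $u_i\le t_i$ in the same way, counting only hidden edges. Put
$$g=\frac1N\sum_i(1-e^{-t_i}),\qquad\beta=\frac1N\sum_iu_ie^{-2t_i},$$
$$h(F)=1600\rho+4g-g^2+\psi(\beta),\qquad\psi(\beta)=\big(\beta-\tfrac1{20}\big)_+^2.$$

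Extend all counts linearly to the cube. For a choice edge $\ell$ of slot $i$, let $\chi_\ell$ indicate whether it is hidden. Then
$$\partial_\ell g=e^{-t_i}/M,\qquad\partial_\ell\beta=(\chi_\ell-2u_i)e^{-2t_i}/M.$$
The second derivatives of $g$ and $\beta$ vanish across different slots. Within slot $i$ they are
$$\partial_\ell\partial_{\ell'}g=-\frac N{M^2}e^{-t_i},\qquad\partial_\ell\partial_{\ell'}\beta=\frac N{M^2}(4u_i-2\chi_\ell-2\chi_{\ell'})e^{-2t_i}.$$
Since $\max\{1,2t\}\le e^t$ for $t\ge0$, we get $|\partial_\ell\beta|\le\partial_\ell g$ and $|\partial_\ell\partial_{\ell'}\beta|\le-4\,\partial_\ell\partial_{\ell'}g$. Also $4-2g\ge2$. As $\beta\le1/(2e)$, we have $0\le\psi'\le1/2$, and $\psi'$ is $2$-Lipschitz. It follows that $\partial_\ell h\ge0$, and that almost everywhere along a coordinate line
$$\partial_\ell\partial_{\ell'}h=\big[(4-2g)\partial_\ell\partial_{\ell'}g+\psi'\partial_\ell\partial_{\ell'}\beta\big]+\big[\psi''\partial_\ell\beta\,\partial_{\ell'}\beta-2\,\partial_\ell g\,\partial_{\ell'}g\big]\le0.$$
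The term $1600\rho$ is modular, so $h$ is monotone and submodular.

**The optimum.** Write $g_0=1-1/e$ and $V_0=1600+4g_0-g_0^2<1603$. List the slots in order, with each free item between the markers of its hidden edge. Then $\rho=1$, and $t_i=u_i$ has mean $1$ and variance at most $K^{-8}$.

By Markov's inequality, the average of $|t_i-1|$ is at most $K^{-2}$ with probability at least $1-K^{-2}$. In that event $g\ge g_0-K^{-2}$ and $\beta\ge e^{-2}-K^{-2}$. Since $(e^{-2}-1/20)^2>0.0072$, for large $K$ we obtain
$$\mathrm{OPT}\ge V_0+0.007.\tag{3}$$

**Lemma 6.** *Every order of all the items satisfies $g\le g_0+K^{-2}+400(1-\rho)$.*

*Proof.* At each ancestor of slot $i$, consider the marker edges between $i$ and the slots below the other child. Call the ancestor *bad for $i$* if at least a quarter of these edges are inactive. Call $i$ *good* if it has at most $L/100$ bad ancestors.

Each bad ancestor accounts for inactive weight at least $1/(2NL)$ at $i$. Each marker edge is counted at two slots. So at most $400(1-\rho)N$ slots are not good.

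Fix a gap in the order. A slot $i$ *spans* the gap if $a_i$ is before it and $b_i$ is after it. We claim that at most $N^{0.6}$ good slots span the gap.

For a tree node $v$, let $\alpha(v)$ be the fraction of slots $j$ below it with $a_j$ before the gap. Let $v$ be an ancestor of a spanning slot $i$, with left and right children $v_0,v_1$.

- If $i$ is below $v_0$, then $(a_i,b_i,a_j)$ is inactive whenever $a_j$ is before the gap. So $v$ is bad for $i$ unless $\alpha(v_1)<1/4$.
- If $i$ is below $v_1$, then $(a_j,b_j,a_i)$ is inactive whenever $a_j$ is after the gap. So $v$ is bad for $i$ unless $\alpha(v_0)>3/4$.

Call $v$ *split* if both inequalities hold. A split node has $\alpha(v)\in(3/8,5/8)$, so its children are not split. Each root-to-leaf path therefore contains at most $L/2$ split nodes.

At every other internal node, we can designate one child so that the node is bad for all spanning slots below the other child. A good spanning slot is now determined by $L/2$ bits for its turns at split nodes, together with the at most $L/100$ depths where it avoids the designated child. The number of possibilities is at most
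$$2^{L/2}\sum_{j\le L/100}\binom Lj\le2^{0.6L},$$
which proves the claim.

If two slots have active choice edges for the same free item, both span the gap just after the later of their $a$-markers. By the claim, there are at most $N^{1.6}=M/K^2$ such pairs of good slots. Each pair shares at most one item. Let $m_x$ count the active choice edges of $x$ at good slots. Then
$$\sum_xm_x\le\sum_x\Big(1+\binom{m_x}2\Big)\le M(1+K^{-2}).$$
Thus $\sum_{i\text{ good}}t_i\le N(1+K^{-2})$. By concavity, the good slots contribute at most $g_0+K^{-2}$ to $g$. The others contribute at most $400(1-\rho)$. ∎

**The query bound.** Take $1600\rho+4g-g^2$ as the default answer. The function $4g-g^2$ is increasing and $4$-Lipschitz on $[0,1]$. By Lemma 6, the default answer on every complete order is therefore at most $V_0+4K^{-2}$. We may assume that the algorithm outputs a complete order. When (3) holds and $K$ is large, a $(1-10^{-6})$-approximate output must be revealing.

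For a fixed query, the numbers $t_i$ are deterministic. Hence $M\beta$ is a sum of $M$ independent variables in $[0,1]$, one per free item, and
$$\mathbb E\beta=\frac1{NK}\sum_it_ie^{-2t_i}\le\frac1K.$$
By the Chernoff bound, the query is revealing with probability at most $p=(20e/K)^{M/20}$. Since $K=M^{1/18}$ and $M\le k\le2M$, this is $k^{-\Omega(k)}$. Lemma 1 gives $(Q+1)p+K^{-2}\ge1/2$, and so $Q=k^{\Omega(k)}$. ∎

## References

Asadpour, A.; Niazadeh, R.; Saberi, A.; and Shameli, A. 2020. Sequential submodular maximization and applications to ranking an assortment of products. arXiv:2002.09458.

Bentert, M.; Fomin, F. V.; Inamdar, T.; and Saurabh, S. 2025. Exponential-time approximation (schemes) for vertex-ordering problems. arXiv:2502.10909.

Cai, L.; Chan, S. M.; and Chan, S. O. 2006. Random separation: A new method for solving fixed-cardinality optimization problems. In *IWPEC*.

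Călinescu, G.; Chekuri, C.; Pál, M.; and Vondrák, J. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40(6).

Charikar, M.; Makarychev, K.; and Makarychev, Y. 2007. On the advantage over random for maximum acyclic subgraph. In *FOCS*.

Feldman, V., and Vondrák, J. 2016. Optimal bounds on approximation of submodular and XOS functions by juntas. *SIAM J. Comput.* 45(3).

Guruswami, V.; Håstad, J.; Manokaran, R.; Raghavendra, P.; and Charikar, M. 2011. Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM J. Comput.* 40(3).

Haussler, D., and Welzl, E. 1987. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2.

Held, M., and Karp, R. M. 1962. A dynamic programming approach to sequencing problems. *J. SIAM* 10(1).

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58.

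Manber, U., and Tompa, M. 1984. The effect of number of Hamiltonian paths on the complexity of a vertex-coloring problem. *SIAM J. Comput.* 13(1).

Mitrovic, M.; Feldman, M.; Krause, A.; and Karbasi, A. 2018. Submodularity on hypergraphs: From sets to sequences. In *AISTATS*. arXiv:1802.09110.

Mitrovic, M.; Kazemi, E.; Feldman, M.; Krause, A.; and Karbasi, A. 2019. Adaptive sequence submodularity. In *NeurIPS*. arXiv:1902.05981.

Nemhauser, G. L., and Wolsey, L. A. 1978. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.* 3(3).

Radinsky, K., and Ailon, N. 2011. Ranking from pairs and triplets: Information quality, evaluation methods and query complexity. In *WSDM*.

Tschiatschek, S.; Singla, A.; and Krause, A. 2017. Selecting sequences of items via submodular maximization. In *AAAI*.

Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42(1).
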